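\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}

\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}

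\begin{document}

\title{\scshape A short proof of the spectral limit for Hadamard products of independent sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Benigni and Zaklani on the almost sure limiting spectrum of $M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}{X^{(i)}}^\top$, and we correct the normalization in their description of the limit. Here $k$ is fixed, every $d_i\to\infty$, and $\frac{n}{d_1\cdots d_k}\to\gamma\in(0,\infty)$. The matrices $X^{(i)}$ are independent. Each has independent centered rows with uniformly summable fourth cumulants and a common bounded covariance whose spectral distribution converges.
\end{abstract}

\section{Introduction and main results}

Marchenko and Pastur \cite{MP} determined the limiting spectrum of a sample covariance matrix whose two dimensions grow proportionally. General population covariances are treated in \cite{Sil,SB}, and Bai and Zhou \cite{BaiZhou} showed that the coordinates of a sample may be dependent as long as its quadratic forms concentrate. Tensor products of independent vectors are a natural example of such samples. They were studied in \cite{AHH} in connection with quantum information, and later in \cite{Lyt,CYY}. See also \cite{Yas23,Yas25}, and \cite{CM} for a recent account of tensor models.

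The Gram matrix of these samples is a Hadamard product, a structure that also occurs in the neural tangent kernel \cite{BP}. For a fixed $k\geq1$ and independent random matrices $X^{(i)}\in\R^{n\times d_i}$, let
\[
M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}{X^{(i)}}^\top,
\]
where $\odot$ is the entrywise product. Abou Assaly and Benigni \cite{AB} found the limiting spectrum for two factors with independent entries. Benigni and Zaklani \cite{BeZa} allowed any number of factors and correlated coordinates. We work under their two assumptions, making explicit that the constants are uniform.

\begin{assumption}\label{ass:rows}
Each $X^{(i)}$ has independent centered rows $\x^{(i)}_1,\dots,\x^{(i)}_n$, with finite fourth moments and a common covariance matrix $\Sigma^{(i)}$. There are constants $C$ and $\kappa_4$, independent of $n$, such that for all $i$ and $p$,
\[
\|\Sigma^{(i)}\|\leq C
\qquad\text{and}\qquad
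\max_{u,v}\sum_{u',v'=1}^{d_i}\Big|\kappa\big(x^{(i)}_{pu},x^{(i)}_{pv},x^{(i)}_{pu'},x^{(i)}_{pv'}\big)\Big|\leq\kappa_4,
\]
where $\kappa$ denotes the joint cumulant. The empirical eigenvalue distribution of $\Sigma^{(i)}$ converges weakly to a probability measure $\mu_i$.
\end{assumption}

\begin{assumption}\label{ass:dim}
As $n\to\infty$, every $d_i$ tends to infinity and $n/(d_1\cdots d_k)\to\gamma\in(0,\infty)$.
\end{assumption}

The limit is built from two operations on measures.

\begin{definition}\label{def:mp}
We write $\mu_1\circledast\dots\circledast\mu_k$ for the law of a product of independent random variables with laws $\mu_1,\dots,\mu_k$. For a compactly supported probability measure $\nu$ on $[0,\infty)$, its image $\MP_\gamma(\nu)$ under the Marchenko--Pastur map is the probability measure $\rho$ on $[0,\infty)$ such that, for every $t>0$, the number $s=\int\frac{\rho(\dd x)}{x+t}$ satisfies
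\begin{equation}\label{eq:fixed}
ts+\int\frac{sx}{1+\gamma sx}\,\nu(\dd x)=1.
\end{equation}
\end{definition}

Equation \eqref{eq:fixed} is the classical equation of \cite{MP,SB}, evaluated at $z=-t$. It describes the limiting spectrum of $\frac1bYBY^\top$, where $Y\in\R^{a\times b}$ has i.i.d.\ standard entries, $a/b\to\gamma$, and $B\succeq0$ is bounded with limiting spectrum $\nu$. In particular, $\MP_\gamma(\delta_1)$ is the Marchenko--Pastur law $\mu_{\MP}^\gamma$. We do not use these facts in the proof, which also shows that the limit below exists and is determined by \eqref{eq:fixed}.

\begin{theorem}[{\cite[Theorem 1.5]{BeZa}}, normalized as in Remark \ref{rem:norm}]\label{thm:main}
Under Assumptions \ref{ass:rows} and \ref{ass:dim}, almost surely, the empirical eigenvalue distribution of $M$ converges weakly to $\MP_\gamma(\mu_1\circledast\dots\circledast\mu_k)$.
\end{theorem}

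\begin{remark}\label{rem:norm}
In \cite{BeZa} the Marchenko--Pastur map is written $\mu_{\MP}^\gamma\boxtimes\nu$. Definition 1.4 there describes it in two ways: as the limit of $\frac1aYBY^\top$, and as the limit of $\frac1bA^{1/2}YY^\top A^{1/2}$, where $A$ has limiting spectrum $\nu$, together with the self-consistent equation of that second matrix. These laws differ in general. The theorem holds for the first description with $\frac1a$ replaced by $\frac1b$. This is also the law that results from applying \cite{BaiZhou} to $M$, as is done in \cite{BeZa}.

The correction is necessary. Take $k=1$, $\gamma=\frac14$, and Gaussian rows whose covariance is a projection of rank $\lfloor d_1/2\rfloor$. Then $M$ is a rescaled Wishart matrix, and its limit is the law of $\xi/2$ with $\xi\sim\mu_{\MP}^{1/2}$, which has no atom. The first description as printed gives the law of $2\xi$. The second gives an atom of mass at least $\frac12$ at zero.
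\end{remark}

The proof in \cite{BeZa} bounds the variance of quadratic forms by an induction on $k$, with separate estimates for three families of terms, and then invokes \cite{BaiZhou}. The shortest route we know from earlier work also invokes \cite{BaiZhou}. It obtains the variance bound from an estimate for one vector and Lytova's Efron--Stein argument \cite[Lemma 3.3]{Lyt}, which is stated for isotropic factors but adapts easily. We simplify both stages.

First, the fourth moments of a tensor product form a Kronecker product, and the operator norm is multiplicative. This gives the variance bound for all $k$ at once, with no induction, conditioning or case analysis. Second, we replace the Bai--Zhou theorem by a half-page computation with real matrices. The denominators in the rank-one resolvent formula are never approximated, because their reciprocals add up exactly to the trace we want to compute. As a result, no theorem of random matrix theory is needed, and the only concentration result we quote is the bounded differences inequality.

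Several ingredients are borrowed. The Gram representation, the covariance computation and the row-sum bound for the cumulants are those of \cite{BeZa}. Factor-by-factor expansions of fourth moments also appear in \cite[Lemma 5.1]{Lyt} and \cite{MA}, and \cite{Yas23} has variance bounds of a similar shape for symmetric tensors. Comparison with a deterministic resolvent goes back to \cite{Sil,SB}, and is carried out on the negative axis in \cite{LC}. Our second stage is a rearrangement of this standard method, close in spirit to Yaskov's short proof \cite{Yas16} for isotropic i.i.d.\ samples.

\paragraph{Notation.}
We set $N=d_1\cdots d_k$, $\gamma_n=n/N$ and $\nu=\mu_1\circledast\dots\circledast\mu_k$. The symbol $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean norm, and $\otimes$ is the Kronecker product. We abbreviate $A+tI$ to $A+t$.

\section{Proof of the main result}

Inner products multiply under $\otimes$, so $M$ is the Gram matrix of the independent vectors
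\[
\w_p=\frac1{\sqrt N}\,\x^{(1)}_p\otimes\dots\otimes\x^{(k)}_p\in\R^N,\qquad 1\leq p\leq n.
\]
It therefore has the same nonzero eigenvalues as $S=\sum_p\w_p\w_p^\top$. By independence of the factors,
\[
\E\,\w_p\w_p^\top=\frac1NT,\qquad T=\Sigma^{(1)}\otimes\dots\otimes\Sigma^{(k)}.
\]
The eigenvalues of $T$ are the products of one eigenvalue from each $\Sigma^{(i)}$. Hence the empirical eigenvalue distribution $\nu_n$ of $T$ is supported in $[0,C^k]$ and converges weakly to $\nu$.

\paragraph{Variance of quadratic forms.}
Put $K=2C^2+\kappa_4$ and
\[
\varepsilon_n=\prod_{i=1}^k\Big(C^2+\frac K{d_i}\Big)-C^{2k},
\]
which tends to zero by Assumption \ref{ass:dim}.

\begin{lemma}\label{lem:var}
For every $p$ and every deterministic $B\in\R^{N\times N}$, we have $\Var(\w_p^\top B\w_p)\leq\varepsilon_n\|B\|^2$.
\end{lemma}

\begin{proof}
Fix $i$, and write $x_u$ and $\sigma_{uv}$ for the entries of $\x_p^{(i)}$ and $\Sigma^{(i)}$. Since the row is centered,
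\[
\E[x_ux_vx_{u'}x_{v'}]
=\underbrace{\sigma_{uv}\sigma_{u'v'}}_{P_i}
+\underbrace{\sigma_{uu'}\sigma_{vv'}+\sigma_{uv'}\sigma_{vu'}+\kappa(x_u,x_v,x_{u'},x_{v'})}_{R_i}.
\]
Regard $P_i$ and $R_i$ as matrices with row index $(u,v)$ and column index $(u',v')$. The matrix $P_i$ has rank at most one and norm $\sum_{u,v}\sigma_{uv}^2\leq C^2d_i$. The three terms of $R_i$ are $\Sigma^{(i)}\otimes\Sigma^{(i)}$, the same matrix with its columns permuted, and a symmetric matrix with absolute row sums at most $\kappa_4$. Thus $\|R_i\|\leq K$.

List the entries of $B$ in a vector $\bb$, placing $B_{(u_1,\dots,u_k),(v_1,\dots,v_k)}$ at position $((u_1,v_1),\dots,(u_k,v_k))$. Then $|\bb|^2\leq N\|B\|^2$. By independence of the $k$ factors,
\[
\Var(\w_p^\top B\w_p)=\frac1{N^2}\,\bb^\top\Big(\bigotimes_{i=1}^k(P_i+R_i)-\bigotimes_{i=1}^kP_i\Big)\bb.
\]
Expand the first product and use $\|A\otimes A'\|=\|A\|\,\|A'\|$ on each remaining term. The matrix in parentheses has norm at most $\prod_i(C^2d_i+K)-\prod_iC^2d_i=N\varepsilon_n$, which proves the lemma.
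\end{proof}

\paragraph{The self-consistent equation.}
Fix $t>0$. The left side of \eqref{eq:fixed} is continuous in $s\geq0$ and increases strictly from $0$ to $\infty$. So \eqref{eq:fixed} has exactly one nonnegative solution, which we call $s(t)$.

We will use the bounded differences inequality \cite{McD}: if $f$ is a function of $n$ independent random vectors, and changing any one of them changes $f$ by at most $1/n$, then $\mathbb P(|f-\E f|\geq\delta)\leq2e^{-2n\delta^2}$ for all $\delta>0$.

\begin{proposition}\label{prop:main}
For each $t>0$, the quantity $s_n=\frac1n\Tr(M+t)^{-1}$ converges almost surely to $s(t)$.
\end{proposition}

\begin{proof}
Set
\[
G=t(S+t)^{-1},\qquad G_p=t(S-\w_p\w_p^\top+t)^{-1},\qquad r_p=\frac1{t+\w_p^\top G_p\w_p}.
\]
Then $0\preceq G\preceq G_p\preceq I$ and $0<r_p\leq1/t$, and $G_p$ is independent of $\w_p$. The Sherman--Morrison formula reads $G_p-G=r_pG_p\w_p\w_p^\top G_p$. This matrix has rank at most one and lies between $0$ and $I$, so
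\begin{equation}\label{eq:rank}
0\leq\Tr(G_p-G)\leq1.
\end{equation}
The formula also gives $G\w_p=tr_pG_p\w_p$, and hence
\begin{equation}\label{eq:identity}
I-G=\frac1tGS=\sum_{p=1}^nr_pG_p\w_p\w_p^\top.
\end{equation}
The $p$-th summand has trace $1-tr_p$. On the other hand, $S$ and $M$ have the same nonzero eigenvalues, so $\Tr(I-G)=\Tr M(M+t)^{-1}=n(1-ts_n)$. Therefore
\begin{equation}\label{eq:trace}
\frac1n\Tr(I-G)=1-ts_n
\qquad\text{and}\qquad
\frac1n\sum_{p=1}^nr_p=s_n.
\end{equation}

Let $m_n=\E s_n\in[0,1/t]$. Changing $\w_p$ does not affect $G_p$, so by \eqref{eq:rank} and \eqref{eq:trace} it changes $ts_n$ by at most $1/n$. The bounded differences inequality and the Borel--Cantelli lemma show that $s_n-m_n\to0$ almost surely, and by boundedness also in $L^1$. It remains to prove that $m_n\to s(t)$.

Define
\[
Q=(I+\gamma_nm_nT)^{-1},\qquad \tau=\frac1N\Tr(QGT).
\]
The matrix $Q$ is deterministic, $\|Q\|\leq1$, and $|\tau|\leq C^k$. Given $G_p$, the form $\w_p^\top QG_p\w_p$ has mean $\frac1N\Tr(QG_pT)$ and, by Lemma \ref{lem:var}, variance at most $\varepsilon_n$. By \eqref{eq:rank} and $G_p-G\succeq0$, this mean is within $C^k/N$ of $\tau$. Thus, for every $p$,
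\[
\E\big|\w_p^\top QG_p\w_p-\tau\big|\leq\sqrt{\varepsilon_n}+\frac{C^k}N.
\]
Multiply \eqref{eq:identity} by $Q$ and take traces. Using $r_p\leq1/t$ and \eqref{eq:trace}, we obtain, with errors that tend to zero in $L^1$,
\[
\frac1n\Tr\big(Q(I-G)\big)=\frac1n\sum_{p=1}^nr_p\,\w_p^\top QG_p\w_p=s_n\tau+o(1)=m_n\tau+o(1).
\]
Since $\gamma_nm_nTQ=I-Q$, we have $m_n\tau=\frac1n\Tr((I-Q)G)$. The term $\frac1n\Tr(QG)$ cancels from the two sides, leaving $\frac1n\Tr Q=\frac1n\Tr G+o(1)$. Taking expectations and using \eqref{eq:trace} once more,
\[
1-tm_n=\frac1n\Tr(I-Q)+o(1)=\int\frac{m_nx}{1+\gamma_nm_nx}\,\nu_n(\dd x)+o(1).
\]
Along any subsequence on which $m_n$ converges, the integrand converges uniformly on $[0,C^k]$. So every limit point of the bounded sequence $(m_n)$ solves \eqref{eq:fixed}, and $m_n\to s(t)$.
\end{proof}

Convergence of the spectrum now follows by compactness.

\begin{proof}[Proof of Theorem \ref{thm:main}]
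Almost surely, the conclusion of Proposition \ref{prop:main} holds for all rational $t>0$. On this event, let $\rho$ be a vague limit point of the empirical eigenvalue distributions of $M$. It is a measure on $[0,\infty)$ of mass at most one. Since $x\mapsto1/(x+t)$ vanishes at infinity,
\[
\int\frac{\rho(\dd x)}{x+t}=s(t)\qquad\text{for all rational }t>0.
\]
These values determine the Stieltjes transform of $\rho$ by analyticity, and hence determine $\rho$. So there is only one limit point, and it is deterministic. By \eqref{eq:fixed}, $0\leq1-ts(t)\leq C^ks(t)\leq C^k/t$, so $\rho$ has mass $\lim_{t\to\infty}ts(t)=1$. The empirical eigenvalue distributions therefore converge weakly to $\rho$. By continuity, the transform of $\rho$ satisfies \eqref{eq:fixed} for every $t>0$, that is, $\rho=\MP_\gamma(\nu)$.
\end{proof}

\end{document}
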